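\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\seq}{\mathrm{seq}}
\newcommand{\bat}{\mathrm{bat}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}

\title{Class Geometry and the Limits of Sequential Label Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing each regression label after seeing the earlier ones can reduce worst-case error.
This paper determines the largest possible improvement in rate when labels carry Gaussian noise, the response lies in a bounded symmetric convex class, and a linear image of the response is estimated in squared Euclidean loss.
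The set of label sites is arbitrary.
The answer changes at the rate $n^{-1/2}$.
If sequential selection attains risk $n^{-\beta}$ with $\beta>1/2$, independently drawn sites attain the same risk up to the $K$-convexity constant of the class.
That constant is at most logarithmic in the dimension and is finite for reflexive Sobolev and Besov spaces.
For every $\beta<1/2$, sequential selection can double the exponent.
It never does more: $n^2$ labels chosen in advance match $n$ sequential labels up to a constant factor in risk.
Without any restriction on dimension, the exponent guaranteed by advance selection is exactly $\max\{\beta/2,\beta^2\}$.
These comparisons concern minimax risk and do not supply efficient procedures.
\end{abstract}

\section{Introduction}
A predictor refitted from a few labels is limited by where those labels were taken.
\citet{song2026} selects them from geometry alone, for a kernel ridge reference and an ellipsoid of responses.
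A classical argument shows that looking at earlier labels would not help there.
That argument needs exact labels and a deterministic selector.
With noisy labels, the corresponding question is a basic one in active learning: for which classes does sequential selection improve the minimax rate, and by how much?

Section~\ref{sec:fast} bounds the batch risk by a weighted tail of the sequential risks, for every bounded symmetric convex class, every set of sites and every linear reference.
The tail converges for rates faster than $n^{-1/2}$.
Such rates therefore need no adaptation, apart from one geometric factor.
Section~\ref{sec:free} gives two comparisons without that factor, and Section~\ref{sec:sharp} constructs matching examples.
If the sequential risk is at most $n^{-\beta}$ at every budget $n$, the guaranteed batch exponents are as follows, up to logarithmic factors.
None of them can be increased.

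\begin{center}
\begin{tabular}{lcc}
\toprule
Sequential exponent & Dimension polynomial in the budget & Arbitrary dimension\\
\midrule
$0<\beta<1/2$ & $\beta/2$ & $\beta/2$\\
$1/2\le\beta\le1$ & $\beta$ & $\beta^2$\\
\bottomrule
\end{tabular}
\end{center}

Section~\ref{sec:split} contains the main tool.
A small sequential risk forces the reference to split into a part that is cheap to estimate linearly and a part of small Gaussian width.
A fixed-point argument aligns these splittings across budgets.
The guarantees require symmetry and a bounded signal-to-noise ratio.

\section{Related Work}
For exact observations and deterministic rules, the zero-transcript argument shows that adaptation gives essentially nothing on symmetric convex classes \citep{bakhvalov1971}.
For randomized rules, \citet{heinrich2024} obtains polynomial gains on mixed-norm balls, and \citet{kunsch2023} obtain them for general linear measurements.
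\citet{krieg2024,krieg2026} bound the gain in error by a power of the budget when all linear measurements are available.
These works observe exact values.
With noise the root risk is at least of order $n^{-1/2}$, so factors such as $n^{1/2}$ or $n$ would leave the rate unconstrained.
\citet{plaskota1996} shows that noise lets adaptive rules simulate randomization.
Batch rules here may randomize, which removes that source of gain.

The statistical results closest to this paper treat particular classes.
Active and passive sampling have the same rate on H\"older balls, whereas nonconvex classes of piecewise constant functions admit faster active rates \citep{castro2005}.
\citet{bull2013} studies the limits of adaptive sensing on Besov-type classes.
For sparse vectors and unrestricted unit measurements the gain is logarithmic \citep{ariascastro2013}, and \citet{davenport2016} examine restricted measurements.
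For a given design, linear estimators are nearly minimax for scalar references \citep{donoho1994} and for intersections of ellipsoids \citep{juditsky2018}.
They can be polynomially suboptimal on other convex classes \citep{donoho1998}, so the general comparisons below use nonlinear estimators.

Several ingredients are established.
They are the van Trees inequality \citep{gill1995}, allocation proportional to coefficient size \citep{elfving1952}, Gaussian trace duality \citep{figiel1979,pisier1989}, truncated means \citep{catoni2012} and minimum-distance selection \citep{yatracos1985}.
Chaining robust mean estimates is an idea of \citet{bartl2025}.
The first example in Section~\ref{sec:sharp} adapts the two-stage mixed-norm construction of \citet{heinrich2024}.
The second uses a potential argument of the kind familiar from boosting \citep{trevisan2009}.

\section{Problem Setup and Available Information}\label{sec:setup}
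Let $V$ be a finite-dimensional real vector space.
The class $\F\subset V$ is compact, convex and symmetric about zero, and it spans $V$.
It is the unit ball of a norm $\|\cdot\|_\F$.
The sites form a finite set $\X$ of linear functionals, written $f\mapsto f(x)$, with
\begin{equation}
 |f(x)|\le1\qquad(f\in\F,\ x\in\X).\label{eq:bounded}
\end{equation}
Reading site $x_t$ returns $y_t=f(x_t)+\xi_t$, where the $\xi_t$ are independent standard Gaussians.
A site may be read again with fresh noise.
The reference is a nonzero linear map $A:V\to\R^q$.
In kernel refitting the sites are coordinates, and $Af$ is the ridge prediction at $q$ queries from the complete noiseless response.

The Euclidean norm is $|\cdot|$, and $g$ denotes a standard Gaussian vector.
The letter $C$ denotes absolute constants, while $C_\beta,c_\beta>0$ depend only on $\beta$.

\subsection{What the Selector May Know}
A \emph{sequential} rule chooses $x_t$ from an independent seed and the earlier labels.
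A \emph{batch} rule chooses all sites from the seed alone.
Either rule returns an arbitrary measurable estimate $\widehat A$.
For budget $n$, let $R_n^\seq$ and $R_n^\bat$ be the respective infima of
\[
 \sup_{f\in\F}\E_f|\widehat A-Af|^2 .
\]
Both are positive and nonincreasing in $n$.
Write $r_n=(R_n^\seq)^{1/2}$.
Projection onto $A\F$ cannot increase the loss, so estimates may be taken bounded.
Every batch upper bound below uses sites drawn independently from one distribution $\pi$.

For any rule, the law $\Pb_f$ of the seed and labels satisfies
\begin{equation}
 \frac{d\Pb_f}{d\Pb_0}=\exp\sum_{t\le n}\Bigl(y_tf(x_t)-\tfrac12f(x_t)^2\Bigr).
 \label{eq:likelihood}
\end{equation}

\subsection{Noise and Geometry Conventions}
The unit bound in \eqref{eq:bounded} is a normalization.
Suppose instead that $|f(x)|\le b$ with $b>1$.
Dividing labels by $b$ and adding independent noise produces labels for $\F/b\subset\F$.
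Every batch upper bound therefore holds with an extra factor $b^2$ in risk.

For a linear map $B:V\to\R^q$ and a matrix $W\succeq0$, define the width
\[
 w_W(B)=\E\sup_{f\in\F}\langle Bf,W^{1/2}g\rangle .
\]
It is a seminorm in $B$ and is jointly continuous.
By Jensen's inequality it is nondecreasing in $W$.

The \emph{$K$-convexity constant} $\kappa\ge1$ is the supremum, over the dimension of $g$, of the norm of the projection
\[
 \Phi(g)\longmapsto\sum_ig_i\,\E[g_i\Phi(g)]
\]
on square-integrable functions with values in $(V,\|\cdot\|_\F)$.
It is the same for the dual space and does not increase on passing to subspaces or quotients.
It obeys
\begin{equation}
 \kappa\le C\log(2+\dim V)\label{eq:pisier}
\end{equation}
\citep[Chapter~2]{pisier1989}.
In infinite dimension it is finite for every space of type greater than one \citep{pisier1982}.

\section{Sequential Information and Linear Splitting}\label{sec:split}
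This section turns a bound on sequential risk into linear structure.

A family $a=(a_x)_{x\in\X}$ in $\R^q$ defines
\[
 L_af=\sum_xf(x)a_x,\qquad |a|_1=\sum_x|a_x|,\qquad
 \Gamma(a,\pi)=\sum_x\frac{a_xa_x^\top}{\pi(x)} .
\]
Terms with $a_x=0$ are omitted, and $\pi$ must be positive at the other sites.
If $x\sim\pi$ has label $y$, then \eqref{eq:bounded} shows that $Z=ya_x/\pi(x)$ satisfies
\begin{equation}
 \E_fZ=L_af,\qquad \E_fZZ^\top\preceq2\,\Gamma(a,\pi).\label{eq:moments}
\end{equation}
If $|a|_1\le t$ and $\pi(x)\ge c|a_x|/t$ at every site, then
\begin{equation}
 \Gamma(a,\pi)\preceq\frac{t^2}{c}M,\qquad
 M=\frac1t\sum_x\frac{a_xa_x^\top}{|a_x|},\qquad \tr M\le1 .
 \label{eq:allocation}
\end{equation}
When several families share one design, the $j$th uses $c_j=1/[2(1+j)^2]$, $j\ge0$.
These weights sum to less than one, so a strictly positive common design exists.

\subsection{An Information Baseline}
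For a linear map $U:\R^q\to V$, let $U^*x\in\R^q$ represent the functional $\theta\mapsto(U\theta)(x)$.
For linear $P:\R^k\to V$, put $\gamma(P)=(\E\|Pg\|_\F^2)^{1/2}$.

\begin{lemma}[Sequential information inequality]\label{lem:information}
If $U=PS$, with $S:\R^q\to\R^k$ and $P:\R^k\to V$ linear, then
\[
 \tr(AU)\le r_n\Bigl(8\,\gamma(P)\,\|S\|_\HS+\sqrt n\,\max_x|U^*x|\Bigr).
\]
\end{lemma}
\begin{proof}
Rescale $P$ and $S$ so that $\gamma(P)=1$.
Conditioning on $\langle g,\theta\rangle$ gives $\|P\theta\|_\F\le|\theta|$.
Hence $\omega(\theta)=(1-\|P\theta\|_\F/4)_+$ is $1/4$-Lipschitz.
It also satisfies $\E\omega(g)^2\ge(\E\omega(g))^2\ge9/16$.

Give $\theta\in\R^k$ the density proportional to $\omega(\theta)^2e^{-|\theta|^2/2}$, and put $f=P\theta/4\in\F$.
Fix a sequential rule with a bounded estimate.
By \eqref{eq:likelihood}, the $\theta$-gradient of the joint log-density is
\[
 \zeta=\Bigl(\frac{2\nabla\omega}{\omega}-\theta\Bigr)+\frac14\sum_t\xi_tP^*x_t .
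\]
The joint density is locally Lipschitz in $\theta$ and has Gaussian decay.
For a fixed transcript, $\widehat A$ does not depend on $\theta$.
Integration by parts therefore gives
\[
 \E\langle\widehat A-Af,S^\top\zeta\rangle=\tfrac14\tr(APS).
\]
After multiplication by $S^\top$, the first part of $\zeta$ has $L^2$ norm at most
\[
 \tfrac43\bigl(\E|S^\top(2\nabla\omega(g)-\omega(g)g)|^2\bigr)^{1/2}
 \le\tfrac43\bigl(\tfrac12+1\bigr)\|S\|_\HS=2\|S\|_\HS .
\]
The second part is a martingale sum, because $x_t$ is chosen before $\xi_t$.
Its $L^2$ norm is at most $\frac14\sqrt n\max_x|U^*x|$.
Apply Cauchy--Schwarz and minimize over rules.
\end{proof}

Under the pairing $(L,U)\mapsto\tr(LU)$, the compact convex set
\[
 \mathcal L_n=\{L_a:|a|_1\le\sqrt n\,r_n\}
\]
has support function $\sqrt n\,r_n\max_x|U^*x|$.
This is the second term in Lemma~\ref{lem:information}.

\begin{corollary}[Ellipsoids and type two]\label{cor:ellipsoid}
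Suppose that $\E\|\sum_ig_if_i\|_\F^2\le T^2\sum_i\|f_i\|_\F^2$ for all finite families $(f_i)$.
Then $R_n^\bat\le(64T^2+2)R_n^\seq$ for every $n$, and a linear estimator attains this bound.
Every ellipsoid has $T=1$.
\end{corollary}
\begin{proof}
The support function of $\mathcal B=\{B:\sup_\F|Bf|\le1\}$ at $U$ is the nuclear norm $\nu$ of $U$.
Thus $U=\sum_i\lambda_i\langle\theta_i,\cdot\rangle f_i$ with $f_i\in\F$, $|\theta_i|=1$, $\lambda_i\ge0$ and $\sum_i\lambda_i=\nu$.
Let $P$ have columns $\sqrt{\lambda_i}f_i$ and let $S$ have rows $\sqrt{\lambda_i}\theta_i^\top$.
Then $\gamma(P)\|S\|_\HS\le T\nu$.

Lemma~\ref{lem:information} and convex separation give $A\in\mathcal L_n+8Tr_n\mathcal B$.
For the resulting $a$, take $\pi(x)\propto|a_x|$ and average $n$ copies of $Z$.
The squared bias is at most $64T^2r_n^2$ and the variance is at most $2r_n^2$.
\end{proof}

\subsection{Splitting a General Reference}
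For general classes the remainder need not be uniformly small.
It can still be made small relative to any prescribed covariance.

\begin{lemma}[Weighted splitting]\label{lem:split}
For every $n$ and every $W\succ0$ with $\tr W\le1$, some family $a$ satisfies $|a|_1\le\sqrt n\,r_n$ and
\begin{equation}
 \sup_{f\in\F}|W^{1/2}(A-L_a)f|\le8r_n,\qquad w_W(A-L_a)\le8\kappa r_n .
 \label{eq:split}
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal B$ be the compact convex set of maps $B$ with $\sup_\F|W^{1/2}Bf|\le1$ and $w_W(B)\le\kappa$.
Given $U$, put $P=UW^{-1/2}$ and $S=W^{1/2}$, so that $\|S\|_\HS\le1$.

Choose a $V^*$-valued function $\Phi(g)$ of $L^2$ norm one with $\E[\Phi(g)(Pg)]=\gamma(P)$.
Define $B_0f=\E[\Phi(g)(f)\,g]$.
Then $\tr(B_0P)=\gamma(P)$, and Bessel's inequality gives $|B_0f|\le1$ on $\F$.
The Gaussian projection of $\Phi$ is the functional $f\mapsto\langle B_0f,g\rangle$, so $w_I(B_0)\le\kappa$.
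Consequently $B=W^{-1/2}B_0$ lies in $\mathcal B$ and has $\tr(BU)=\gamma(P)$.

By Lemma~\ref{lem:information}, $\tr(AU)$ is at most the support function of $\mathcal L_n+8r_n\mathcal B$ at every $U$.
Hence $A$ belongs to that set.
\end{proof}

\subsection{Estimation from Independent Sites}
The variables $Z$ can have heavy tails, so averages are clipped before they are combined.

\begin{lemma}[Clipped means]\label{lem:clip}
Let $Z_1,\ldots,Z_N$ be independent copies of a real variable $Z$ with $\E Z^2\le s^2$, and let $h>0$.
Let $\widehat m$ be their average after clipping at $\pm s\sqrt{N/h}$.
Then, for every $u>0$,
\[
 \Pb\bigl(|\widehat m-\E Z|>us\sqrt{h/N}\bigr)\le2e^{-(u-2)h}.
\]
\end{lemma}
\begin{proof}
Assume $s>0$.
Put $\lambda=s^{-1}\sqrt{h/N}$, and let $X$ be $\lambda Z$ clipped to $[-1,1]$.
Both $\E X^2$ and $|\E X-\lambda\E Z|$ are at most $h/N$.
Since $e^{\pm X}\le1\pm X+X^2$, independence gives $\E\exp\{\pm N\lambda(\widehat m-\E Z)\}\le e^{2h}$.
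Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}[Risk from width]\label{lem:width}
From $N$ independent sites with law $\pi$, the vector $L_af$ can be estimated with risk at most
$CN^{-1/2}w_\Gamma(L_a)$ on $\F$, where $\Gamma=\Gamma(a,\pi)$.
\end{lemma}
\begin{proof}
Put $T=L_a\F$, $w=w_\Gamma(L_a)$ and $|\theta|_\Gamma=|\Gamma^{1/2}\theta|$.
The majorizing measure theorem \citep[Theorem~2.4.1]{talagrand2014} supplies sets $T_k\subset T$ of size at most $2^{2^k}$ such that
\begin{equation}
 \sup_{\theta\in T}\sum_{k\ge0}2^{k/2}|\theta-\theta_k|_\Gamma\le Cw,
 \label{eq:chain}
\end{equation}
where $\theta_k\in T_k$ is nearest to $\theta$.
One may take $T_0=\{0\}$, since $\sup_T|\theta|_\Gamma\le Cw$.

Write $v=L_af$.
For $k\ge1$ and $\delta\in T_k-T_{k-1}$, estimate $\langle\delta,v\rangle$ by the clipped mean $\widehat m_k(\delta)$ of $\langle\delta,Z\rangle$.
Use $h=2^k$ and $s=\sqrt2|\delta|_\Gamma$, as \eqref{eq:moments} permits.
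Let $U$ be the supremum of all the errors, each divided by its value of $s\sqrt{h/N}$.
Level $k$ has at most $e^{2\cdot2^k}$ increments, so
\[
 \Pb(U>u)\le2\sum_{k\ge1}e^{-(u-4)2^k},\qquad\text{and hence}\qquad \E U\le C .
\]

Put $\Lambda(\theta)=\sum_{k\ge1}\widehat m_k(\theta_k-\theta_{k-1})$.
The targets of these terms sum to $\langle\theta,v\rangle$, because $|\langle\delta,v\rangle|\le|\delta|_\Gamma$ for every $\delta$.
By \eqref{eq:chain},
\[
 \eta:=\sup_{\theta}|\Lambda(\theta)-\langle\theta,v\rangle|\le CUw/\sqrt N .
\]
Here $\theta$ may be restricted to a countable dense subset of $T$.
Choose $\widehat v\in T$ minimizing $\sup_\theta|\Lambda(\theta)-\langle\theta,\widehat v\rangle|$.
Then $|\langle\theta,\widehat v-v\rangle|\le2\eta$ on $T$.
Taking $\theta=\widehat v$ and $\theta=v$ gives $|\widehat v-v|^2\le4\eta$.
\end{proof}

\section{Fast Rates Without Adaptation}\label{sec:fast}
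\begin{theorem}[Tail comparison]\label{thm:tail}
For all integers $N\ge1$ and $J\ge0$,
\begin{equation}
 \sqrt{R_N^\bat}\le C\sqrt\kappa\,\sum_{j=0}^J\sqrt{1+j}\;2^{j/4}\,r_{2^jN}
 +14\sqrt q\;r_{2^JN}.
 \label{eq:tail}
\end{equation}
If $R_n^\seq\le n^{-\beta}$ for all $n\ge N$ and $\beta>1/2$, then
\begin{equation}
 R_N^\bat\le C_\beta\,\kappa\,N^{-\beta}.\label{eq:fast}
\end{equation}
For $\beta=1/2$, the same hypothesis gives $R_N^\bat\le C\log^4(2+\dim V)\,N^{-1/2}$.
\end{theorem}
\begin{proof}
Put $n_j=2^jN$ and $\epsilon_j=r_{n_j}$.
Let $\mathcal A$ be the compact convex set of tuples $a=(a^0,\ldots,a^J)$ with $|a^j|_1\le\sqrt{n_j}\,\epsilon_j$.
For $a\in\mathcal A$ define
\[
 d^0=a^0,\quad t_0=\sqrt N\epsilon_0,\qquad
 d^j=a^j-a^{j-1},\quad t_j=2\sqrt{n_j}\,\epsilon_{j-1}\quad(1\le j\le J).
\]
Then $|d^j|_1\le t_j$.
Let $M_j$ be the matrix in \eqref{eq:allocation} for $(d^j,t_j)$, put $M_{J+1}=0$, and set
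\[
 W_j(a)=\tfrac13\bigl(M_j+M_{j+1}+I/q\bigr).
\]
Each $W_j(a)$ is positive definite, has trace at most one and is continuous in $a$.

Associate with $a$ the set of all $\tilde a\in\mathcal A$ such that each $\tilde a^j$ satisfies \eqref{eq:split} at budget $n_j$ and weight $W_j(a)$.
This set is convex, and it is nonempty by Lemma~\ref{lem:split}.
The correspondence has a closed graph.
Kakutani's theorem gives a fixed point, denoted by $a$ from now on.
At this point each remainder is small relative to the noise of its two neighboring increments.

Choose one design with $\pi(x)\ge c_j|d^j_x|/t_j$ for all $j$ and $x$, and draw $N$ sites from it.
Use the same sample for every term of the sum in
\[
 A=\sum_{j=0}^JL_{d^j}+(A-L_{a^J}).
\]
For $j=0$, the plain average has risk at most $2t_0^2/(c_0N)=4\epsilon_0^2$.

For $j\ge1$, write $L_{d^j}=(A-L_{a^{j-1}})-(A-L_{a^j})$.
Both $3W_{j-1}$ and $3W_j$ dominate $M_j$, so \eqref{eq:split} gives
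\[
 w_{M_j}(L_{d^j})\le8\sqrt3\,\kappa(\epsilon_{j-1}+\epsilon_j)\le28\kappa\epsilon_{j-1}.
\]
By \eqref{eq:allocation} and Lemma~\ref{lem:width}, the vector $L_{d^j}f$ can be estimated with risk at most
\[
 \frac{C}{\sqrt N}\cdot\frac{t_j}{\sqrt{c_j}}\cdot\kappa\epsilon_{j-1}
 \le C\kappa(1+j)2^{j/2}\epsilon_{j-1}^2 .
\]
Estimate the final remainder by zero.
Since $W_J\succeq I/(3q)$, its norm on $\F$ is at most $8\sqrt{3q}\,\epsilon_J$.
Minkowski's inequality proves \eqref{eq:tail}.

For $\beta>1/2$, the series $\sum_j\sqrt{1+j}\,2^{j(1-2\beta)/4}$ converges.
Letting $J\to\infty$ proves \eqref{eq:fast}.
For $\beta=1/2$, restrict the output space to the range of $A$, so that $q\le\dim V$.
Then take $J=\lceil2\log_2q\rceil$ and use \eqref{eq:pisier}.
\end{proof}

\subsection{Classes of Functions}
\begin{corollary}[Infinite-dimensional classes]\label{cor:functions}
Let $\F$ be a symmetric convex class of measurable functions bounded by one, totally bounded in the uniform norm.
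Let the sites be any measurable subset of the domain.
Let $A$ be a linear map into a Hilbert space, with $A\F$ totally bounded.
If the space with unit ball $\F$ has $\kappa<\infty$, then
\[
 \sqrt{R_N^\bat}\le C\sqrt\kappa\sum_{j\ge0}\sqrt{1+j}\;2^{j/4}\,r_{2^jN}.
\]
In particular, \eqref{eq:fast} holds under the same hypothesis as before.
\end{corollary}
\begin{proof}
Assume that the series converges, and fix $\eta>0$.
Compose $A$ with a finite-rank orthogonal projection that moves $A\F$ by at most $\eta$.
This fixes $q$ and does not increase sequential risk.
Choose $J$ with $14\sqrt q\,r_{2^JN}\le\eta$.

Rounding the values of a finite uniform net of $\F$ divides the sites into finitely many measurable cells, on each of which every $f\in\F$ varies by at most $\delta$.
Keep one site in each cell, and let a rule read that site in place of the requested one.
By Pinsker's inequality, the law of a transcript of length $n$ changes by at most $\sqrt n\,\delta/2$ in total variation.
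The risks at the finitely many budgets $2^jN$, $j\le J$, thus increase by amounts that vanish with $\delta$.

Map $f$ to its values at the kept sites together with the projected reference.
The closure of the image of $\F$ is a class as in Section~\ref{sec:setup}.
Taking the closure does not change the risk of a bounded estimate.
The associated normed space is a quotient of the original one, so its constant is at most $\kappa$.
Apply \eqref{eq:tail}, let $\delta\to0$, and then let $\eta\to0$.
\end{proof}

\par\noindent\emph{Smoothness classes.}
Sobolev and Besov spaces with integrability indices in $(1,\infty)$ have type greater than one, as do their anisotropic and mixed versions.
Corollary~\ref{cor:functions} applies whenever their balls are totally bounded in the uniform norm.
Sequential selection then cannot improve a rate $n^{-\beta}(\log n)^a$ with $\beta>1/2$, even by a logarithm.
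This covers weighted losses, derivatives and restricted sampling regions, including cases in which the minimax rate itself is unknown.

\section{Dimension-Free Comparisons}\label{sec:free}
A bounded label carries a bounded amount of information.
A good sequential rule therefore limits the number of distinguishable outputs.

\begin{lemma}[Selection from a net]\label{lem:net}
Let $H,N\ge1$ be integers, $\epsilon>0$, and $\pi$ a design.
Suppose that every unit $\theta\in\R^q$ has a function $\varphi_\theta$ on $\X$ with
\[
 \sup_{f\in\F}\bigl|\langle\theta,Af\rangle-\E_\pi[f\varphi_\theta]\bigr|\le\epsilon,
 \qquad \E_\pi\varphi_\theta^2\le N\epsilon^2/H .
\]
Then $N$ independent sites with law $\pi$ give risk at most $C(\epsilon^2+R_H^\seq)$.
\end{lemma}
\begin{proof}
Take a sequential rule with budget $H$ and risk $r^2\le2R_H^\seq$.
By \eqref{eq:likelihood},
\[
 \E_0(d\Pb_f/d\Pb_0)^2=\E_{2f}\exp\sum_tf(x_t)^2\le e^H .
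\]
The event $|\widehat A-Af|\le2r$ has $\Pb_f$-probability at least $3/4$.
By Cauchy--Schwarz its $\Pb_0$-probability is at least $e^{-H}/2$.
These events are disjoint for outputs more than $4r$ apart.
Hence $A\F$ has a $4r$-net $\mathcal N$ of size at most $2e^H$.

For each of the at most $4e^{2H}$ unit directions $\theta$ joining two net points, estimate $\langle\theta,Af\rangle$ by a clipped mean $\widehat m(\theta)$ of $y\varphi_\theta(x)$.
Use $h=H$ and $s^2=2N\epsilon^2/H$.
By Lemma~\ref{lem:clip}, the largest error $\eta$ satisfies
\[
 \Pb(\eta>\epsilon+\sqrt2u\epsilon)\le8e^{-(u-4)H},\qquad\text{so}\qquad \E\eta^2\le C\epsilon^2 .
\]
Choose $\widehat v\in\mathcal N$ minimizing $\max_\theta|\widehat m(\theta)-\langle\theta,\widehat v\rangle|$.
A net point $v$ within $4r$ of $Af$ scores at most $\eta+4r$.
Testing the direction from $v$ to $\widehat v$ gives $|\widehat v-v|\le2(\eta+4r)$.
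\end{proof}

\begin{theorem}[Comparisons for every class]\label{thm:free}
For all positive integers $n,H,N$,
\begin{align}
 R_{n^2}^\bat&\le CR_n^\seq,\label{eq:square}\\
 R_N^\bat&\le CR_H^\seq+CH\sum_{j\ge0}(1+j)^2\,2^jR_{4^jHN}^\seq .\label{eq:mixed}
\end{align}
If $R_n^\seq\le n^{-\beta}$ for all $n$, where $0<\beta\le1$, then
$R_N^\bat\le C_\beta N^{-\max\{\beta/2,\,\beta^2\}}$.
\end{theorem}
\begin{proof}
Take a sequential rule with budget $n$ and risk $r^2\le2R_n^\seq$.
Let $\pi$ be its expected empirical distribution of sites when $f=0$.
Equation~\eqref{eq:likelihood} gives $\mathrm{KL}(\Pb_0\|\Pb_f)=\frac n2\E_\pi f^2$.
If $f\in\F$ and $n\E_\pi f^2\le1$, the two laws are within $1/2$ in total variation.
Averaging their risks gives $r^2\ge|Af|^2/8$.
By homogeneity,
\[
 |Af|\le\sqrt8\,r\max\bigl\{\|f\|_\F,\ (n\E_\pi f^2)^{1/2}\bigr\}\qquad(f\in V).
\]
For unit $\theta$, Hahn--Banach now writes $\langle\theta,Af\rangle$ as $\E_\pi[f\varphi_\theta]$ plus a functional bounded by $\sqrt8\,r$ on $\F$, with $\E_\pi\varphi_\theta^2\le8nr^2$.
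Lemma~\ref{lem:net} with $H=n$, $N=n^2$ and $\epsilon^2=8r^2$ proves \eqref{eq:square}.

For \eqref{eq:mixed}, let $\mathcal Q=\{Q:0\preceq Q\preceq I,\ \tr Q\le H\}$ and consider
\[
 G(a,\pi;Q)=\sup_{f\in\F}|(A-L_a)f|^2+\frac1N\tr\bigl(Q\,\Gamma(a,\pi)\bigr).
\]
Fix $Q\in\mathcal Q$ and order its eigenvectors by decreasing eigenvalue.
Let $\Pi_0$ project onto the first $H$ of them.
For $j\ge1$, let $\Pi_j$ project onto those with indices in $(2^{j-1}H,2^jH]$.
The $i$th eigenvalue is at most $\min\{1,H/i\}$, so $Q\preceq\sum_j2^{1-j}\Pi_j$.

Apply Lemma~\ref{lem:split} to each nonzero $\Pi_jA$ as a map into the range of $\Pi_j$.
Use budget $n_j=4^jHN$, and let $W$ be the identity divided by the rank, which is at most $2^jH$.
This gives families $a^j$ in mutually orthogonal ranges with
\[
 |a^j|_1^2\le n_jR_{n_j}^\seq,\qquad
 \sup_{f\in\F}|(\Pi_jA-L_{a^j})f|^2\le64\cdot2^jHR_{n_j}^\seq .
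\]
Put $a=\sum_ja^j$, and use a common design with weights $c_j$.
By \eqref{eq:allocation},
\[
 G(a,\pi;Q)\le H\sum_{j\ge0}\bigl(64+2/c_j\bigr)2^jR_{n_j}^\seq=:\epsilon^2/2 .
\]
Assume that this sum is finite.
The function $G$ is jointly convex in $(a,\pi)$ for $\pi>0$, and it is affine on the compact convex set $\mathcal Q$.
The minimax theorem of \citet{fan1953} exchanges the infimum over $(a,\pi)$ with the maximum over $Q$.
Hence one pair $(a,\pi)$ has $G\le\epsilon^2$ for every $Q\in\mathcal Q$.

For that pair, let $\Pi$ project onto the leading $\min\{H,q\}$ eigenvectors of $\Gamma=\Gamma(a,\pi)$.
Then $\tr(\Pi\Gamma)\le N\epsilon^2$, and all remaining eigenvalues are at most $N\epsilon^2/H$.
The average of $\Pi Z$ estimates $\Pi Af$ with risk at most $3\epsilon^2$.
Lemma~\ref{lem:net} applies to $(I-\Pi)A$ with $\varphi_\theta(x)=\langle(I-\Pi)\theta,a_x\rangle/\pi(x)$.
Using the same sample for both parts proves \eqref{eq:mixed}.

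For $\beta\le1/2$, use \eqref{eq:square} with $n=\lflo\sqrt N\rfloor$.
For $\beta>1/2$, the right side of \eqref{eq:mixed} is at most $C_\beta(H^{-\beta}+H^{1-\beta}N^{-\beta})$.
Take $H=\lceil N^\beta\rceil$.
\end{proof}

\section{Attained Gaps and the Role of Dimension}\label{sec:sharp}
Both constructions offer weak sites that respond to the whole class and strong sites that respond to a small part of it.
A sequential rule uses the weak sites to decide which strong ones to read.

\begin{lemma}[A batch lower bound]\label{lem:lower}
Let $v$ be uniform on $\{\pm1\}^D$ and independent of a random index $b$, and let $f=f_{b,v}\in\F$.
Suppose that $D$ coordinates of $Af$, determined by $b$, equal $v/\sqrt D$.
If $\E f(x)^2\le1/B$ at every site, then $R_N^\bat\ge1-N/(BD)$.
\end{lemma}
\begin{proof}
Condition on the seed, which fixes the sites, and reveal $b$.
Put $m_i=\E[v_i\mid y,b]$.
Pinsker's inequality and independence of the signs give
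\[
 \frac12\sum_i\E m_i^2\le\sum_iI(v_i;y\mid b)\le I(v;y\mid b)
 \le\E\,\mathrm{KL}(\Pb_f\|\Pb_0)\le\frac N{2B}.
\]
The Bayes risk is at least $D^{-1}\sum_i(1-\E m_i^2)$.
\end{proof}

\subsection{Slow Rates in Polynomial Dimension}
\begin{theorem}[The exponent can double]\label{thm:slow}
For $0<\beta<1/2$ and $N\ge2$, some problem with $\dim V\le N^{C_\beta}$ satisfies
\[
 R_n^\seq\le n^{-\beta}\quad\text{for all }n,\qquad
 R_N^\bat\ge c_\beta\,N^{-\beta/2}/\log N .
\]
\end{theorem}
\begin{proof}
Put $B=\lceil\sqrt{2N}\rceil$, $L=\lceil B^{1/(1-2\beta)}\rceil$ and $D=\lceil B\log L\rceil$.
For $f\in V=\R^{L\times D}$, write $\mu_b=\max_j|f_{bj}|$, and define
\[
 \F=\Bigl\{f:\sum_b\mu_b\le1\Bigr\},\qquad Af=f/\sqrt D .
\]
Then $|Af|\le1$ on $\F$.
A site $(j,z)$ evaluates $\sum_bz_bf_{bj}$.
Weak sites have $z\in\{\pm B^{-1/2}\}^L$.
Strong sites have $z\in\{0,\pm1\}^L$ with at most $L/B$ nonzero entries.

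Place uniform signs in a uniform row and zeros elsewhere.
Every site then has mean square $|z|^2/L\le1/B$.
Since $BD\ge2N$, Lemma~\ref{lem:lower} gives $R_N^\bat\ge1/2$.

At a weak site with uniform signs, $Bz_by$ has mean $f_{bj}$ for every $b$.
It is a variable bounded by one plus a centered Gaussian of variance $B$.
Splitting the budget equally among the columns gives
\begin{equation}
 R_n^\seq\le CLBD/n .\label{eq:weakonly}
\end{equation}

Now fix $\rho=2^{-k}\in[4B/L,1]$.
For each $h\in\{\rho,2\rho,\ldots,1\}$, draw $h/\rho$ independent uniform columns.
Estimate each of them from $\lceil CBh^{-2}\log L\rceil$ weak labels.
This uses at most $CB\rho^{-2}\log L$ labels.
There are at most $2L/\rho$ estimated entries, and $\rho\ge1/L$.
Sub-Gaussian tails therefore make every level-$h$ estimate accurate to $h/4$, outside an event of probability $\rho$.

Mark a row if one of its level-$h$ estimates exceeds $h/2$ in absolute value, for some $h$.
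When all estimates are accurate, each marked row has $\mu_b\ge\rho/4$.
At most $4/\rho\le L/B$ rows are then marked.
If more than $4/\rho$ are marked, return zero.
Otherwise read $\rho^{-2}$ strong labels per column, with uniform signs on the marked rows.
Estimate marked entries by averaging $z_by$ and the other entries by zero.
Project the resulting estimate of $Af$ onto the unit ball.

Each marked entry is estimated without bias and with variance at most $2\rho^2$.
These entries contribute at most $8\rho$ to the risk.
For the other rows, let $p_{bh}$ be the fraction of columns with $h\le|f_{bj}|<2h$.
When all estimates are accurate, an unmarked row requires every level-$h$ draw to miss those columns.
Its expected contribution is at most
\[
 \rho\mu_b+\sum_{h\le\mu_b}4h^2p_{bh}(1-p_{bh})^{h/\rho}
 \le\rho\mu_b+4\rho\sum_{h\le\mu_b}h\le9\rho\mu_b ,
\]
using $p(1-p)^m\le1/m$.
The exceptional event contributes at most $4\rho$.

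Thus $CD/\rho^2$ labels give risk at most $21\rho$.
Choosing $\rho$ for the given budget, or returning zero, shows that $R_n^\seq\le C(\sqrt{D/n}+B/L)$.
Combining this with \eqref{eq:weakonly} gives
\[
 R_n^\seq\le C\min\{1,\sqrt{D/n}\}+C(B/L)^{1-\beta}(LBD/n)^\beta
 \le C(1+BL^{2\beta-1})(D/n)^\beta .
\]
The choice of $L$ makes this at most $C(D/n)^\beta$.
Divide $A$ by $(CD^\beta)^{1/2}$ and use $D\le C_\beta\sqrt N\log N$.
\end{proof}

\subsection{Fast Rates in Exponential Dimension}
\begin{theorem}[The exponent $\beta^2$ is attained]\label{thm:quick}
For $1/2\le\beta\le1$ and $N\ge2$, some problem satisfies
\[
 R_n^\seq\le n^{-\beta}\quad\text{for all }n,\qquad
 R_N^\bat\ge c_\beta\,N^{-\beta^2}/\log N .
\]
\end{theorem}
\begin{proof}
Put $D=\lceil(2N)^\beta\rceil$ and $B=\lceil D^{1/\beta-1}\rceil\le D$.
Let $\F$ be the $\ell_1$ unit ball indexed by $v\in\{\pm1\}^D$, and put
\[
 Af=D^{-1/2}\sum_vf_v\,v .
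\]
Again $|Af|\le1$ on $\F$.
A site $z$ evaluates $\sum_vz(v)f_v$.
Weak sites take values in $\{0,\pm B^{-1/2}\}$.
Strong sites take values in $\{0,\pm1\}$ and are supported on at most a $1/B$ fraction of the cube.
Lemma~\ref{lem:lower}, applied to a unit mass at a uniform vertex, gives $R_N^\bat\ge1/2$.

For a weight $\chi:\{\pm1\}^D\to[0,1]$ and a uniform $u\in(0,1)$, consider the function $v\mapsto v_i\mathbf 1\{\chi(v)>u\}$.
After division by $\sqrt B$ it is a weak site.
Its label times $\sqrt B$ has mean $\sum_vf_vv_i\chi(v)$ and is a variable bounded by one plus a centered Gaussian of variance $B$.
If $\chi$ is supported on at most a $1/B$ fraction, the function itself is a strong site.
Its label then has the same mean and variance at most two.
Weak sites with $\chi=1$ give
\begin{equation}
 R_n^\seq\le CBD/n .\label{eq:cubeweak}
\end{equation}

The next claim is that
\begin{equation}
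 C\bigl(D/\rho+B\rho^{-2}\log^2D\bigr)\text{ sequential labels give risk }C\rho
 \qquad(0<\rho\le1).\label{eq:cubecost}
\end{equation}
Put $\tau=24\log(2B)$.
For $\rho<\tau/D$, the claim follows from \eqref{eq:cubeweak}.
Otherwise let $T=\lceil\tau/\rho\rceil\le D$, and draw distinct uniform coordinates $i_1,\ldots,i_T$.
Let $\psi$ equal one on $[-\tau,\tau]$, vanish outside $[-2\tau,2\tau]$ and be linear in between.
Starting from $s_1=0$, define
\[
 m_t(i)=\sum_vf_vv_i\,\psi(s_t(v)),\qquad s_{t+1}(v)=s_t(v)+\widehat m_tv_{i_t}.
\]
Here $\widehat m_t$ estimates $m_t(i_t)$ from $\lceil CB\rho^{-1}\log D\rceil$ weak labels.
With probability at least $1-\rho$, all $T$ estimates are accurate to $\sqrt\rho$.
Call this event $E$.

Put $\Psi(s)=\int_0^s\psi$ and $\Phi_t=\sum_vf_v\Psi(s_t(v))$.
Then $\Phi_1=0$ and $|\Phi_t|\le2\tau$.
Since $\psi$ is $1/\tau$-Lipschitz, on $E$ one has
\[
 \Phi_{t+1}-\Phi_t\ge\widehat m_tm_t(i_t)-\frac{\widehat m_t^2}{2\tau}
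 \ge\frac{\widehat m_t^2}4+\frac{m_t(i_t)^2}2-\frac\rho2 .
\]
Summing and using $T\rho\le2\tau$ gives
\begin{equation}
 \sum_t\widehat m_t^2\le12\tau,\qquad\sum_tm_t(i_t)^2\le6\tau\qquad\text{on }E .
 \label{eq:energy}
\end{equation}

By the first bound and Hoeffding's inequality, on $E$ each set $\{v:|s_t(v)|>\tau\}$ has density at most $2e^{-\tau/24}=1/B$.
The weight $1-\psi(s_t)$ is therefore available to strong sites.
The second bound and $|m_t(i)|\le1$ give $\E\sum_tm_t(i_t)^2\le8\tau$.
Given the past, $i_t$ is uniform among the unused coordinates.
For an independent uniform $t^*\in\{1,\ldots,T\}$, it follows that
\begin{equation}
 \frac1D\,\E\sum_{i\notin\{i_1,\ldots,i_T\}}m_{t^*}(i)^2\le\frac{8\tau}T\le8\rho .
 \label{eq:leftover}
\end{equation}

Return zero if the support of $1-\psi(s_{t^*})$ is too large for strong sites.
Otherwise estimate $\sum_vf_vv_i$, for each unsampled $i$, from $\lceil1/\rho\rceil$ strong labels with that weight.
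The bias is $-m_{t^*}(i)$ and the variance is at most $2\rho$.
For each of the $T$ sampled coordinates, use $\lceil B/\rho\rceil$ weak labels with weight one.
Divide by $\sqrt D$ and project onto the unit ball.
Equation~\eqref{eq:leftover} and $\Pb(E^c)\le\rho$ prove \eqref{eq:cubecost}.

Together, \eqref{eq:cubeweak} and \eqref{eq:cubecost} give
\[
 R_n^\seq\le C\min\{1,D/n\}+C\min\bigl\{\sqrt{B/n}\,\log D,\ BD/n\bigr\}.
\]
Bound the last minimum by the geometric mean with exponents $2-2\beta$ and $2\beta-1$.
The result is at most $CB^\beta D^{2\beta-1}n^{-\beta}\log D$.
The choice of $B$ now gives $R_n^\seq\le C(D/n)^\beta\log D$.
Divide $A$ by $(CD^\beta\log D)^{1/2}$ to finish.
\end{proof}

\par\noindent\emph{One class for all budgets.}
Fix $\beta$, and take the product of the examples for $N=2^k$, $k\ge1$.
Use the disjoint union of their sites and the reference $\bigoplus_kk^{-2}A_k$.
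Giving $\lfloor n/(2k^2)\rfloor$ labels to component $k$ yields sequential risk at most $Cn^{-\beta}\sum_kk^{2\beta-4}\le Cn^{-\beta}$.
Restricting to the component with $2^{k-1}<N\le2^k$ gives
\[
 R_N^\bat\ge c_\beta\,N^{-\max\{\beta/2,\,\beta^2\}}/\log^5N\qquad\text{for every }N\ge2 .
\]

\par\noindent\emph{Symmetry is necessary.}
Consider the convex class of pairs $(p,u)\in\R^L\times\R^L$ with $|u_i|\le p_i$ and $\sum_ip_i\le1$.
The reference is $u$.
The sites evaluate either one $u_i$ or a signed sum of the $p_i$.
A sequential rule estimates $p$ uniformly to within $\rho$ and then reads the $O(1/\rho)$ relevant coordinates of $u$.
It attains risk $C\rho$ with $O(\rho^{-2}\log(L/\rho)+\rho^{-3})$ labels.
For $(p,u)=(e_b,\pm e_b)$ with uniform $b$, a batch rule never reads $u_b$ with probability at least $1-N/L$.
Its risk is then at least $1-N/L$.
No polynomial can replace $n^2$ in \eqref{eq:square} for general convex classes.

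\section{Implications and Limitations}
For ellipsoidal response classes, including those used in kernel refitting, selection from geometry alone loses only a constant factor in minimax risk.
For general symmetric convex classes, it preserves every rate faster than $n^{-1/2}$ up to the factor $\kappa$.
On a pool of $m$ responses that factor is $O(\log m)$.
Slower rates can benefit polynomially from sequential selection, but the saving in labels is at most quadratic.

The batch design depends on the class and the reference, and it need not be the population distribution.
Its existence follows from duality and a fixed point, with no bound on computational cost.
The estimators need not be ridge refits.
The results concern worst-case risk under noise and do not address deterministic subset selection from exact labels.
It remains open whether the logarithm in \eqref{eq:pisier} is needed in \eqref{eq:fast} for classes of polynomial dimension.

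\end{document}
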